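\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{A Short Proof of FWER Control for \Sidak\ Adaptive Filtering
Procedures in Replicability Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive filtering reduces the multiplicity burden of testing which of many
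signals are replicated across studies. Tran (2026, arXiv:2610.29266) proved
that, under independence, both Bonferroni corrections in the AdaFilter
procedure can be replaced by \Sidak\ corrections while retaining control of the
family-wise error rate (FWER). That proof first establishes a conditional
validity property for each feature and then analyses the set of features
passing the filter. We give a short, self-contained proof that needs neither
step. We identify a random set of null $p$-values whose values affect neither
the relevant threshold nor the set itself, and observe that a false rejection
requires one of them to be small. A single application of the classical \Sidak\
calculation then gives the result for both the single-step and the sequential
procedure.
\end{abstract}

\noindent\textbf{Keywords:} adaptive filtering; family-wise error rate; partial
conjunction testing; \Sidak\ correction; stopping set

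\section{Introduction}\label{sec:introduction}

A finding carries more weight when several independent studies support it.
When many features are screened at once, claims of such replication must also
be protected against multiplicity.

Consider $m$ features, each examined in $n$ studies, and write
$[\ell]:=\{1,\dots,\ell\}$. For feature $i$ in study $j$ there is a \emph{base}
null hypothesis $H_{ij}$ with $p$-value $P_{ij}\in[0,1]$. This $p$-value is
\emph{valid} if $\Pr(P_{ij}\leq c)\leq c$ for all $c\in[0,1]$ when $H_{ij}$ is
true. Given $u\in\{2,\dots,n\}$, the partial conjunction (PC) null $H_i^{u/n}$
of \citet{Benjamini2008} asserts that at most $u-1$ of $H_{i1},\dots,H_{in}$
are false. With $\cH_0\subseteq[m]$ indexing the true PC nulls, a rejection set
$\cR\subseteq[m]$ controls the family-wise error rate (FWER) at level
$\alpha\in(0,1)$ if
\[
    \Pr(\cR\cap\cH_0\neq\varnothing)\leq\alpha .
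\]

The AdaFilter procedure of \citet{Wang2022} tests each feature using its $u$th
smallest $p$-value, and counts it towards the multiplicity only if its
$(u-1)$th smallest $p$-value is small. It makes one Bonferroni correction across
studies and another across features. \citet[Theorem~4.3]{Tran2026} showed that
using the correction of \citet{Sidak1967} in both places preserves FWER control
and never loses a rejection.

The proof in \citet{Tran2026} has two layers. The first is a conditional
validity inequality for one feature, derived from a bound on elementary
symmetric polynomials, a tail estimate for sums of Bernoulli variables and a
limiting argument (Lemmas~A.2 and~A.3 and Appendix~C there). The second
characterises the set of features passing the filter through auxiliary
thresholds, and conditions on that set (Lemma~A.4 and Appendix~F there). The
sequential procedure is then treated by the principle of \citet{Goeman2010}.

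This paper replaces the two layers by one observation about individual base
$p$-values. Once a feature has shown $u-1$ values below the threshold, it
passes the filter, and its remaining values are irrelevant to the threshold. If
the PC null is true and the non-null values are read first, all the remaining
values are null. This leads to the following.
\begin{itemize}
    \item We define a set of \emph{hidden} base $p$-values and verify three
    deterministic properties of it (Lemma~\ref{lem:hidden}).
    \item We deduce the full theorem of \citet{Tran2026} by conditioning on the
    values that are not hidden (Theorem~\ref{thm:main}). No outside result is
    needed. The proof also allows arbitrary dependence among the non-null base
    $p$-values.
\end{itemize}

Several ingredients have precedents. That the AdaFilter threshold is
insensitive to features passing the filter is the idea behind the leave-one-out
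analysis of \citet{Wang2022} (see also \citealt[Lemma~A.2]{Tran2025}) and behind
Lemma~A.4 of \citet{Tran2026}. The latter paper also sums over the values of a
random set, as we do, though there it is a set of features. Selecting with some
$p$-values and testing with the others is the basis of the two-study procedures
of \citet{Bogomolov2018}, and revealing data gradually while the rest stays
masked is central to \citet{Lei2018} and \citet{Duan2020}. The positions that
are not hidden form a \emph{stopping set}, and our conditioning step is the
elementary finite case of the Markov property of such sets
\citep{Rozanov1982,Last2023}. The reduction to true nulls goes back to
\citet{Holm1979} and \citet{Goeman2010}, and our dominance argument is a
condensed form of that in \citet{Tran2026}. The contribution here is the choice
of stopping set, which makes conditional validity unnecessary.

Section~\ref{sec:adafilter} recalls the procedures, Section~\ref{sec:hidden}
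introduces the hidden set, and Section~\ref{sec:fwer} states the theorem.
Section~\ref{sec:discussion} gives closing remarks, and the appendices contain
the proofs.

\section{The AdaFilter Framework and Its \Sidak\ Variants}\label{sec:adafilter}

Put $d:=n-u+1$, and let $P_{i(1)}\leq\dots\leq P_{i(n)}$ be the ordered base
$p$-values of feature $i$. The Bonferroni and \Sidak\ versions of the PC
$p$-value and the filtering statistic are
\begin{align*}
    S_i&:=dP_{i(u)}, & F_i&:=dP_{i(u-1)},\\
    \tilde S_i&:=1-(1-P_{i(u)})^d, & \tilde F_i&:=1-(1-P_{i(u-1)})^d .
\end{align*}

\begin{definition}[AdaFilter procedures]\label{def:procedures}
Given statistics $(s_i,f_i)_{i\in[m]}$ and a multiplicity correction $\psi$,
define for $\cR\subseteq[m]$
\[
    \hat t(\cR):=\sup\bigl\{t\in[0,\alpha]:
    \psi\bigl(t,|\{i\notin\cR:f_i<t\}|\bigr)\leq\alpha\bigr\}.
\]
Starting from $\cR^{(0)}=\varnothing$, let
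$\cR^{(k)}:=\cR^{(k-1)}\cup\{i:s_i<\hat t(\cR^{(k-1)})\}$. The single-step
procedure outputs $\cR^{(1)}$, and the sequential procedure outputs the set at
which the iteration stabilises. The cases of interest are:
\begin{center}\normalfont
\begin{tabular}{cccc}
    \toprule
    $(s_i,f_i)$ & $\psi(t,N)$ & Single-step & Sequential\\
    \midrule
    $(S_i,F_i)$ & $Nt$ & $\cR_{\mathrm{Bon}}$ & $\cR_{\mathrm{SeqBon}}$\\
    $(\tilde S_i,\tilde F_i)$ & $Nt$ & $\tilde\cR_{\mathrm{Bon}}$
        & $\tilde\cR_{\mathrm{SeqBon}}$\\
    $(\tilde S_i,\tilde F_i)$ & $1-(1-t)^N$ & $\cR_{\mathrm{Sid}}$
        & $\cR_{\mathrm{SeqSid}}$\\
    \bottomrule
\end{tabular}
\end{center}
\end{definition}

The first line is due to \citet{Wang2022} and the other two to
\citet{Tran2026}. The procedures in the last line are called AdaFilter-Sid and
AdaFilter-SeqSid.

We work on the scale of the base $p$-values, substituting $t=dc$ in the first
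line and $t=1-(1-c)^d$ in the others. The two constraints $t\leq\alpha$ and
$\psi(t,N)\leq\alpha$ amount to $\psi(t,\max\{1,N\})\leq\alpha$. Hence each
iteration rejects the features with $P_{i(u)}<\hat c_\Psi(\cR^{(k-1)})$, where
\begin{align*}
    \hat c_\Psi(\cR)&:=\max\{c\in[0,1]:\Psi(c,M_\cR(c))\leq\alpha\},\\
    M_\cR(c)&:=\max\bigl\{1,\,|\{i\notin\cR:P_{i(u-1)}<c\}|\bigr\},
\end{align*}
and $\Psi(c,M)$ is, for the three lines respectively,
\begin{equation}\label{eq:psi}
    Mdc\ \geq\ M\{1-(1-c)^d\}\ \geq\ 1-(1-c)^{dM}.
\end{equation}
Both inequalities are instances of Bernoulli's inequality. The maximum defining
$\hat c_\Psi$ is attained because $c=0$ is feasible and $M_\cR$ is
left-continuous. Enlarging $\cR$ or decreasing $\Psi$ can only enlarge the
feasible region, so for the functions in \eqref{eq:psi},
\begin{equation}\label{eq:monotone}
    \hat c_\Psi(\cR)\leq\hat c_{\Psi'}(\cR')
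    \quad\text{whenever $\cR\subseteq\cR'$ and $\Psi\geq\Psi'$}.
\end{equation}

\section{Hidden Base $p$-Values Under Adaptive Filtering}\label{sec:hidden}

View the base $p$-values as a matrix with one row per feature. Permuting a row
does not change its order statistics, so we may relabel the entries of each row
$i\in\cH_0$, deterministically, to arrange that
\begin{equation}\label{eq:relabel}
    H_{iu},\dots,H_{in}\ \text{are true}.
\end{equation}
Let $M:=M_{[m]\setminus\cH_0}$, which counts only rows in $\cH_0$, and let
\begin{equation}\label{eq:C}
    C:=\max\{c\in[0,1]:(1-c)^{dM(c)}\geq1-\alpha\}.
\end{equation}
This is the cut-off that AdaFilter-SeqSid would use if exactly the false PC
nulls had been rejected.

\begin{definition}[Hidden positions]\label{def:hidden}
A position $(i,j)\in\cH_0\times[n]$ is hidden if at least $u-1$ of
$P_{i1},\dots,P_{i,j-1}$ are less than $C$. The set of hidden positions is
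denoted by $\cU$.
\end{definition}

In words, we read each row in $\cH_0$ from the left until we have seen $u-1$
entries below $C$, and hide the rest. For example, take $u=3$ and $n=5$. If the
entries of a row below $C$ are its first, third and fifth, then its last two
positions are hidden.

\begin{lemma}[Properties of the hidden set]\label{lem:hidden}
For every matrix $(P_{ij})\in[0,1]^{m\times n}$:
\begin{enumerate}[(i)]
    \item $\cU\subseteq\cH_0\times\{u,\dots,n\}$ and
    $(1-C)^{|\cU|}\geq1-\alpha$;
    \item if every hidden entry is at least $C$, then $P_{i(u)}\geq C$ for all
    $i\in\cH_0$;
    \item replacing the hidden entries by any values in $[0,1]$ changes neither
    $C$ nor $\cU$.
\end{enumerate}
\end{lemma}

\section{FWER Control and Uniform Dominance}\label{sec:fwer}

The next statement combines Theorem~4.3 of \citet{Tran2026} with Corollary~3.3
of the same paper.

\begin{theorem}[FWER control and uniform dominance]\label{thm:main}
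Let $\alpha\in(0,1)$, and let the $mn$ base $p$-values be valid and mutually
independent.
\begin{enumerate}[(i)]
    \item Both $\cR_{\mathrm{Sid}}$ and $\cR_{\mathrm{SeqSid}}$ control the FWER
    at level $\alpha$.
    \item Whatever the data,
    \[
        \cR_{\mathrm{Bon}}\subseteq\tilde\cR_{\mathrm{Bon}}
        \subseteq\cR_{\mathrm{Sid}}
        \quad\text{and}\quad
        \cR_{\mathrm{SeqBon}}\subseteq\tilde\cR_{\mathrm{SeqBon}}
        \subseteq\cR_{\mathrm{SeqSid}}.
    \]
\end{enumerate}
In particular, all six procedures control the FWER at level $\alpha$.
\end{theorem}

Conditional validity plays no part in our proof. For completeness, we note that
reading a single row against a fixed cut-off recovers that property too, in the
form given in Theorem~3.2 of \citet{Tran2026}.

\begin{proposition}[Validity and conditional validity]\label{prop:cv}
Let $i\in\cH_0$, and let $P_{i1},\dots,P_{in}$ be valid and mutually
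independent. For every $t\in[0,1]$,
\[
    \Pr(\tilde S_i\leq t)\leq t
    \quad\text{and}\quad
    \Pr(\tilde S_i<t\mid\tilde F_i<t)\leq t,
\]
the latter provided that $\Pr(\tilde F_i<t)>0$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

On the scale of the base $p$-values, the two \Sidak\ corrections merge into one,
applied to at most $dM(C)$ hidden null $p$-values. This is why no separate
analysis within features is required.

Independence is used only once, in \eqref{eq:condition} below, and only for
$p$-values of true base nulls. Theorem~\ref{thm:main} therefore remains true if
the null base $p$-values are valid, mutually independent, and jointly
independent of the non-null ones. The non-null $p$-values may have any joint
distribution, within and across features. The argument does not cover
dependence among the null $p$-values.

\appendix

\section{Proof of Lemma~\ref{lem:hidden}}

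\begin{proof}[Proof of (i)]
A hidden position $(i,j)$ has at least $u-1$ predecessors, so $j\geq u$. A row
containing such a position thus contains at most $d$ of them, and it satisfies
$P_{i(u-1)}<C$. Therefore $|\cU|\leq dM(C)$, and \eqref{eq:C} gives
$(1-C)^{|\cU|}\geq1-\alpha$.
\end{proof}

\begin{proof}[Proof of (ii)]
If a row in $\cH_0$ has $u$ or more entries below $C$, the $u$th of them from
the left is hidden.
\end{proof}

\begin{proof}[Proof of (iii)]
A row with a hidden position has $u-1$ entries below $C$ that are not hidden.
It is therefore counted in $M(c)$ for every $c\geq C$, both before and after the
replacement. The other rows are untouched, so $M$ is unchanged on $[C,1]$. Hence
$C$ is still feasible in \eqref{eq:C} and no larger number is, which means that
$C$ is unchanged.

In each row in $\cH_0$, the entries up to and including the $(u-1)$th one below
$C$ are untouched, and if there is no such entry the whole row is untouched.
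Thus $\cU$ is unchanged too.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
Let $E$ be the event that every hidden entry is at least $C$, and let
$\cR^{(k)}$ be the iterates of AdaFilter-SeqSid. Suppose that $E$ occurs and
$\cR^{(k-1)}\subseteq[m]\setminus\cH_0$. By \eqref{eq:monotone}, the cut-off at
iteration $k$ is at most $C$, so $\cR^{(k)}\subseteq[m]\setminus\cH_0$ by
Lemma~\ref{lem:hidden}(ii). By induction, neither procedure makes a false
rejection on $E$. It remains to show that $\Pr(E)\geq1-\alpha$.

Fix $\cB\subseteq\cH_0\times\{u,\dots,n\}$. Let $C_\cB$ and $\cU_\cB$ be the
values of $C$ and $\cU$ for the matrix whose entries in $\cB$ have been replaced
by $1$. They depend only on the entries outside $\cB$.
Lemma~\ref{lem:hidden}(iii), applied once to the original matrix and once to the
modified one, gives
\[
    \{\cU=\cB\}=\{\cU_\cB=\cB\},
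    \quad\text{with $C=C_\cB$ on this event}.
\]
Now condition on the entries outside $\cB$. By \eqref{eq:relabel}, the entries
in $\cB$ are independent null $p$-values, each satisfying
$\Pr(P_{ij}\geq c)\geq1-c$ for all $c\in[0,1]$. Hence
\begin{align}
    \Pr(E\cap\{\cU=\cB\})
    &=\Pr\bigl(\cU_\cB=\cB,\ P_{ij}\geq C_\cB
        \text{ for all }(i,j)\in\cB\bigr)\nonumber\\
    &\geq\mathbb{E}\bigl[\mathbf{1}\{\cU_\cB=\cB\}(1-C_\cB)^{|\cB|}\bigr]
        \label{eq:condition}\\
    &\geq(1-\alpha)\Pr(\cU=\cB),\nonumber
\end{align}
where the last step is Lemma~\ref{lem:hidden}(i). By the same lemma, the sets
$\cB$ exhaust the possible values of $\cU$. Summing over them gives
$\Pr(E)\geq1-\alpha$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $\Psi\geq\Psi'$ from \eqref{eq:psi}, with iterates $\cR^{(k)}$ and
$\cR'^{(k)}$. If $\cR^{(k-1)}\subseteq\cR'^{(k-1)}$, then \eqref{eq:monotone}
orders the next two cut-offs, and so $\cR^{(k)}\subseteq\cR'^{(k)}$. Both
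sequences start from $\varnothing$, so the inclusion holds for every $k$. Taking
$k=1$ gives the first chain, and taking $k$ large gives the second.
\end{proof}

\section{Proof of Proposition~\ref{prop:cv}}

\begin{proof}
Relabel as in \eqref{eq:relabel}, and define $c\in[0,1]$ by $(1-c)^d=1-t$. If
$P_{iu},\dots,P_{in}$ all exceed $c$, then $\tilde S_i>t$. This has probability
at least $(1-c)^d=1-t$, which proves the first bound.

The event $\{\tilde F_i<t\}$ is the disjoint union of
$A_{u-1},\dots,A_n$, where $A_\ell$ is the event that the $(u-1)$th entry below
$c$, counting from the left, is in position $\ell$. On $A_\ell$, we have
$\tilde S_i\geq t$ exactly when $P_{ij}\geq c$ for all $j>\ell$. These are at
most $d$ null $p$-values, independent of each other and of $A_\ell$. Thus
$\Pr(A_\ell\cap\{\tilde S_i\geq t\})\geq(1-t)\Pr(A_\ell)$, and summing over
$\ell$ proves the second bound.
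\end{proof}

\end{document}
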